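# Reconciling Calibration with Fair Predicted Scores on Intervals of Percentiles

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups have different base rates, no score is both calibrated within groups and statistically fair. Partial fairness asks for parity only on a range of percentiles, and we determine exactly when this removes the conflict. We work at the population level, with finitely many groups, a bounded outcome, and scores that may randomize and use the sensitive attribute.

Our main theorem covers every *parity rule*: a closed lattice of allowed vectors of group selection rates, imposed at all thresholds. Examples are partial statistical parity with any tolerance, Kolmogorov–Smirnov parity and the four-fifths rule. The theorem gives a duality formula for the least calibration error of a score obeying the rule. This error depends only on the convex hull of the rule, although partial fairness is a non-convex constraint.

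For one interval we obtain the error in closed form. For symmetric rules with a polygonal hull, a one-pass recursion decides whether it is zero. For exact parity on one interval and $G$ groups, an explicit family with $G+1$ parameters dominates all calibrated fair scores. For binary outcomes, these scores also satisfy equalized odds on the interval.

## 1 Introduction

A risk score is expected to mean what it says in every group, and to treat groups alike. The first requirement, calibration, forces each group's average score to equal its base rate. It therefore contradicts statistical parity whenever base rates differ. It also contradicts error-rate balance unless prediction is perfect (Kleinberg et al., 2017; Chouldechova, 2017).

He, Huang, Yao and Lin (2025) argue that fairness matters most on a contested range of percentiles, such as the applicants near an admission cutoff. They impose parity only there and train models under difference-of-convex constraints. Their proposal raises a question that they do not address. The classical contradictions average over the whole population. *Do they survive when fairness is required only on the contested range?*

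The answer depends on the data, and we find it exactly. Consider two groups and parity on the ranks $[\alpha,\beta)$, counted from the top. A calibrated, partially fair score exists if and only if

> the mean risk of the top $\beta$ fraction of each group is at least the mean risk of the bottom $1-\alpha$ fraction of the other.

For the full interval this says that base rates are equal. For shorter intervals it can hold comfortably. With a binary outcome, base rates $0.4$ and $0.5$, and features that achieve AUC $0.75$ in each group, it always holds on $[30\%,70\%)$. One calibrated score then satisfies both statistical parity and equalized odds on that interval.

This criterion is one case of a general theory.

- **Duality and convexification (Theorem 5.2).** For every parity rule, we give the least achievable calibration error and, when it is zero, the best rank-based accuracy of a calibrated fair score. The error is unchanged when the rule is replaced by its convex hull.
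- **Explicit criteria (Theorems 6.1 and 6.4).** We obtain the exact trade-off among one interval, the tolerance and the calibration error. For finite unions of intervals, a short recursion decides feasibility. In particular, a calibrated score can meet the four-fifths rule at every threshold if and only if one can achieve exact parity on the top $80\%$.
- **Optimal scores (Theorem 7.1).** For exact parity on one interval, every calibrated fair score is dominated in all groups by a member of an explicit family with $G+1$ parameters. One parameter suffices if the interval starts at the top.

The main idea is to exchange the roles of scores and selection rates. This turns the non-convex problem into a linear problem about the marginals of one random vector.

All results concern a known population and unrestricted scores that may randomize and use the sensitive attribute. Proposition 7.4 shows that access to the attribute cannot be dropped in general. The paper is theoretical, and the proofs are in the appendices.

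## 2 Related Works

**Partial fairness.** We use the metrics of He et al. (2025), which are related to the ROC constraints of Vogel et al. (2021). Charpentier et al. (2026) and Le et al. (2026) derive optimal regressors under parity at selected quantiles or in a tail. None of these works imposes calibration within groups.

**Impossibility results.** Barocas et al. (2023) survey the pairwise conflicts among the standard criteria. Approximate versions appear in Kleinberg et al. (2017), Pleiss et al. (2017) and Smola and Smola (2026). For parity and calibration, the last work bounds the base-rate gap by the gap in mean scores plus the calibration errors. That condition is necessary but not sufficient. Ours are necessary and sufficient for each population.

**Possibility results.** The closest work is Lazar Reich and Vijaykumar (2021). They characterize when a calibrated score gives equal error rates at one fixed cutoff, and they observe that calibrated post-processing is a mean-preserving contraction. Benger and Ligett (2026) optimize binary decisions under sufficiency. Canetti et al. (2019) equalize error statistics by deferring some decisions. Pooling individuals at a common score, which we use in Theorem 6.1, is related to the information withholding of Pleiss et al. (2017). Our constraints apply at all thresholds, and the individuals they concern are determined by the score itself.

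**Information design and majorization.** Describing calibrated scores by the convex order is classical (Blackwell, 1953; Strassen, 1965; Gentzkow and Kamenica, 2016). Kleiner et al. (2021) and Yang and Zentefis (2024) study majorization constraints and monotone function intervals. Strack and Yang (2024) characterize signals that are independent of a protected attribute.

We also borrow three tools. Conjugation reverses majorization (Marshall et al., 2011), and conjugate distributions appear in He, Sandomirskiy and Tamuz (2021). Sorting preserves membership in a lattice (see Topkis, 1998). Duality with convex Lipschitz test functions is familiar from weak optimal transport (Gozlan et al., 2017). To our knowledge, the convexification principle for calibrated scores, the explicit criteria and the dominating family are new.

## 3 Preliminary and Notations

A data point is $(\xi,\zeta,\gamma)$, with features $\xi$, outcome $\zeta\in[0,1]$ and group $\gamma\in\{1,\dots,G\}$. Every group has positive probability. We write $\Pr_k$ and $\mathbb E_k$ for conditioning on $\gamma=k$. The Bayes risk score is $\eta=\mathbb E[\zeta\mid\xi,\gamma]$. If only a trained model $h$ is available, one may replace $\xi$ by $h(\xi)$ throughout.

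A *score* $S\in[0,1]$ is a measurable function of $\xi$, $\gamma$ and an independent random seed. Its calibration error is
$$\mathrm{CE}(S)=\max_k\ \mathbb E_k\big|\mathbb E_k[\zeta\mid S]-S\big|,$$
and $S$ is *calibrated* if $\mathrm{CE}(S)=0$. Its selection rate, upper quantile function and *gain curve* in group $k$ are
$$\bar F_k(\theta)={\Pr}_k(S>\theta),\qquad Q_k(p)=\inf\{\theta\ge0:\bar F_k(\theta)\le p\},\qquad L_k(p)=\int_0^pQ_k .$$
The *rank* $R$ is an individual's position from the top of its group, with ties broken by independent uniform noise. Within each group, $R$ is uniform on $[0,1]$ and $S=Q_\gamma(R)$.

For $S=\eta$, we denote the three functions by $\bar F_k^*$, $Q_k^*$ and $\Lambda_k$. The base rate is $m_k=\Lambda_k(1)$. Define
$$T(p)=\min_k\Lambda_k(p),\qquad B(p)=\max_k\big(m_k-\Lambda_k(p)\big).$$
Both are $1$-Lipschitz. The function $T$ is concave and nondecreasing, and $B$ is convex and nonincreasing.

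Write $Y\preceq Y'$ if $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ for all convex Lipschitz $\phi$. For $[0,1]$-valued variables, the following are equivalent (Strassen, 1965; Marshall et al., 2011):

- $Y\preceq Y'$.
- The gain curve of $Y$ lies below that of $Y'$, with equality at $1$.
- The means agree and $\mathbb E\min\{Y,p\}\ge\mathbb E\min\{Y',p\}$ for all $p$.
- Some coupling satisfies $\mathbb E[Y'\mid Y]=Y$.

The next lemma is a standard consequence.

**Lemma 3.1.**

(a) Functions $L_1,\dots,L_G$ are the gain curves of a calibrated score if and only if each is continuous and concave, with $L_k(0)=0$, $L_k\le\Lambda_k$ and $L_k(1)=m_k$.

(b) Quantile functions $Q_k$ of laws on $[0,1]$ belong to a score with $\mathrm{CE}\le\epsilon$ if and only if some calibrated score has quantile functions $Q_k'$ with $\int_0^1|Q_k-Q_k'|\le\epsilon$ for all $k$.

A calibrated score *dominates* another if its gain curve is at least as high in every group. It then has no larger squared error in any group. For binary $\zeta$, the same holds for every proper loss.

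Given finite measures $\omega_k$ on $[0,1]$, the *rank-based accuracy* of a calibrated score is
$$A(S)=\sum_k\int L_k\,d\omega_k .$$
This covers precision at a given capacity. For binary $\zeta$ it also covers the within-group AUC, through
$$\int_0^1\big(L_k(p)-m_kp\big)\,dp=m_k(1-m_k)\big(\mathrm{AUC}_k-\tfrac12\big).\tag{1}$$

## 4 Partial Fairness and Parity Rules

Let $\mathcal I\subset[0,1]$ be a finite union of intervals with positive total length, and put $\Psi(x)=|\mathcal I\cap[0,x]|/|\mathcal I|$. Then $\Pr_k(S>\theta\mid R\in\mathcal I)=\Psi(\bar F_k(\theta))$. The violation of *partial statistical parity* (pSP) is
$$\mathrm{SP}^{\mathcal I}(S)=\sup_\theta\max_{k,k'}\big|\Psi(\bar F_k(\theta))-\Psi(\bar F_{k'}(\theta))\big| .$$
This is the metric of He et al. (2025), extended to scores with ties. We say that pSP is *exact* if the violation is zero.

**Definition 4.1.** A *parity rule* is a closed set $K\subset[0,1]^G$ that contains $\mathbf 0$ and $\mathbf 1$ and is closed under coordinatewise minimum and maximum. For any $K\subset[0,1]^G$, a score is *$K$-fair* if $(\bar F_1(\theta),\dots,\bar F_G(\theta))\in K$ for every $\theta\in\mathbb R$.

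Constraints of the form $f(x_k)\le g(x_{k'})$, with $f$ and $g$ nondecreasing, are preserved by minima and maxima. Hence $\mathrm{SP}^{\mathcal I}\le\kappa$ is a parity rule. This remains true if the percentile set depends on the group.

If $\Gamma:[0,1]\to[0,1]$ is nondecreasing and right-continuous with $\Gamma(p)\ge p$, it defines the *symmetric rule*
$$K_\Gamma=\{x:\ x_k\le\Gamma(x_{k'})\text{ for all }k,k'\}.$$

| Requirement at all thresholds | $\Gamma(p)$ |
|---|---|
| $\mathrm{SP}^{\mathcal I}\le\kappa$ | $\max\{q\le1:\Psi(q)\le\Psi(p)+\kappa\}$ |
| Kolmogorov–Smirnov distance at most $\kappa$ | $\min\{1,p+\kappa\}$ |
| Four-fifths rule | $\min\{1,5p/4\}$ |

The first rule is in general not convex.

## 5 Calibration under a Parity Rule

Let $\Theta$ be uniform on $[0,1]$, and let $X_k^*=\bar F_k^*(\Theta)$ be the Bayes selection rate at a random threshold. We begin with an equivalent formulation.

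**Lemma 5.1.** Let $K$ be a parity rule. Functions $L_k$ are the gain curves of a calibrated $K$-fair score if and only if there is a random vector $X\in K$ such that, for all $k$,
$$X_k^*\preceq X_k\qquad\text{and}\qquad L_k(p)=\mathbb E\min\{X_k,p\}.$$

These conditions are linear in the law of $X$, whether or not $K$ is convex.

Let $\mathcal C$ be the set of $G$-tuples $\phi$ of convex Lipschitz functions on $[0,1]$. Define
$$D_K(\phi)=\sum_k\mathbb E\,\phi_k(X_k^*)-\max_{x\in K}\sum_k\phi_k(x_k).$$

**Theorem 5.2.** Let $K$ be a parity rule.

(a) The least calibration error of a $K$-fair score is attained and equals
$$\epsilon^*(K)=\sup\Big\{D_K(\phi):\ \phi\in\mathcal C,\ \sum_k\mathrm{Lip}(\phi_k)\le1\Big\}.$$

(b) The least calibration error of a $\operatorname{conv}(K)$-fair score is also $\epsilon^*(K)$.

(c) Suppose $\epsilon^*(K)=0$, and let $g_k(x)=\int\min\{x,p\}\,\omega_k(dp)$. The maximum of $A(S)$ over calibrated $K$-fair scores is attained and equals
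$$\inf_{\phi\in\mathcal C}\Big\{\max_{x\in K}\sum_k(g_k+\phi_k)(x_k)-\sum_k\mathbb E\,\phi_k(X_k^*)\Big\}.$$

Every $\phi$ with $D_K(\phi)>0$ is an impossibility proof. The classical base-rate argument is the choice $\phi_k(x)=x$, $\phi_{k'}(x)=-x$. Part (a) says that this list of impossibility proofs is complete.

Part (b) says that filling in the non-convex parts of a rule never reduces the least calibration error.

## 6 Explicit Criteria

### 6.1 One interval

**Theorem 6.1.** Let $\mathcal I=[\alpha,\beta)$ and $0\le\kappa<1$. Put $a=\alpha+\kappa(\beta-\alpha)$ and $b=\beta-\kappa(\beta-\alpha)$. Then
$$\min\{\mathrm{CE}(S):\mathrm{SP}^{\mathcal I}(S)\le\kappa\}=\frac{\big[\,b\,B(a)-(1-a)\,T(b)\,\big]_+}{1-a+b}.$$
In particular, a calibrated score with $\mathrm{SP}^{\mathcal I}\le\kappa$ exists if and only if
$$\frac{B(a)}{1-a}\le\frac{T(b)}{b}.\tag{2}$$

For $\mathcal I=[0,1)$, the minimum is $\frac12[B(\kappa)-T(1-\kappa)]_+$. This is the exact trade-off between calibration and ordinary approximate statistical parity.

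The same threshold governs the other partial criteria.

**Corollary 6.2.** Let $\zeta$ be binary, $\mathcal I=[\alpha,\beta)$ and $\kappa=0$.

(a) For every calibrated score with exact pSP, the law of $(S,\zeta)$ given $R\in\mathcal I$ is the same in all groups. So if (2) holds, one calibrated score satisfies pSP and, at every threshold, the partial equalized odds of He et al. (2025), whenever the latter is defined.

(b) If (2) fails, no calibrated score has even the same mean on $\{R\in\mathcal I\}$ in all groups. Suppose a calibrated score has group-independent means on $\{R\in\mathcal I,\zeta=1\}$ and on $\{R\in\mathcal I,\zeta=0\}$, with these events having positive probability in every group. Then $S=\zeta$ almost surely on $\{R\in\mathcal I\}$.

**Example 6.3.** A concave $f\ge0$ on $[0,1]$ satisfies $f(p)\ge2\min\{p,1-p\}\int_0^1f$, as one sees by bounding $f$ by a supporting line at $p$. Apply this to $f(p)=\Lambda_k(p)-m_kp$ and use (1). With base rates $0.4$ and $0.5$ and Bayes AUCs at least $0.75$,
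$$B(0.3)/0.7<0.447<0.451<T(0.7)/0.7 .$$
So (2) holds for $[30\%,70\%)$.

### 6.2 Symmetric rules

Let $\bar\Gamma$ be the least concave majorant of $\Gamma$. Suppose that $\Gamma(0)<1$, since otherwise every score is fair. Suppose also that $\bar\Gamma$ has finitely many linear pieces, which holds for pSP on every finite union of intervals.

List the vertices of $\bar\Gamma$ as $(p_0,q_0),\dots,(p_r,q_r)$, from $p_0=0$ to the first point where $q_r=1$. Let $\rho_1>\dots>\rho_r>0$ be the slopes. Define
$$w_j=\rho_j\big(T(p_j)-T(p_{j-1})\big)-\big(B(q_{j-1})-B(q_j)\big),$$
$$Z_r=w_r,\qquad Z_j=w_j+\min\Big\{Z_{j+1},\ \frac{\rho_j}{\rho_{j+1}}Z_{j+1}\Big\}\quad(j<r).\tag{3}$$

**Theorem 6.4.** Under these assumptions, a calibrated $K_\Gamma$-fair score exists if and only if $Z_1\ge0$.

The recursion moves from the bottom ranks to the top. It carries a surplus at face value and magnifies a deficit by the ratio of consecutive slopes. The proof constructs a score whenever the test succeeds.

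**Corollary 6.5.** For every symmetric rule, $\operatorname{conv}(K_\Gamma)=K_{\bar\Gamma}$. Hence $\epsilon^*(K_\Gamma)$ depends only on $\bar\Gamma$. In every population, the two rules in each of the following pairs have the same least calibration error:

- the four-fifths rule at all thresholds, and exact pSP on $[0,0.8)$;
- Kolmogorov–Smirnov distance at most $\kappa<\frac12$, and exact pSP on $[\kappa,1-\kappa)$.

**Remark 6.6 (equality of opportunity).** Let $\zeta$ be binary with $\eta\ge\eta_0>0$, and impose the rule on the true positive rates $\Pr_k(S>\theta\mid\zeta=1)$. Bayes' formula gives $\mathbb E_k[1/\eta\mid S,\zeta=1]=1/\mathbb E_k[\eta\mid S]$. So $S$ is calibrated exactly when $1-\eta_0/S$ is calibrated for the target $1-\eta_0/\eta$ among the positives. This transformation is increasing. Theorems 5.2 and 6.4, applied to that target and population, therefore decide whether a calibrated score obeys the rule.

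## 7 Optimal Calibrated Scores

The score constructed for Theorem 6.1 pools much of the population at one value. We now find the most informative scores with exact pSP on $\mathcal I=[\alpha,\beta)$.

For $c\in\mathbb R^G$ and $u,v\in[0,1]$, let
$$M(p)=\min_k\big(\Lambda_k(p)-c_k\big),\qquad \ell(p)=\min\{M(\alpha)+v(p-\alpha),\ M(\beta)+u(p-\beta)\},$$
$$\widehat L_k(p)=\begin{cases}c_k+\min\{M(p),\ell(p)\},&p\in[\alpha,\beta],\\[2pt] \min\{\Lambda_k(p),\,c_k+\ell(p)\},&\text{otherwise.}\end{cases}\tag{4}$$
Call $(c,u,v)$ *admissible* if $c_k+\ell(0)\ge0$ and $c_k+\ell(1)\ge m_k$ for all $k$. Adding a constant to every $c_k$ changes nothing, so there are $G+1$ parameters.

**Theorem 7.1.**

(a) For admissible parameters, (4) gives the gain curves of a calibrated score with exact pSP on $[\alpha,\beta)$.

(b) Every calibrated score with exact pSP on $[\alpha,\beta)$ is dominated by one of these.

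(c) If $\alpha=0$, it suffices to take $c=0$ and $v=1$. Only $u$ remains, subject to $u\beta\le T(\beta)$ and $T(\beta)+u(1-\beta)\ge\max_km_k$.

Inside the interval, the common quantile function is spliced from the groups' own Bayes quantiles and the two constants $u,v$. Outside it, each group has its own Bayes quantile or one of those constants. The same family contains an optimum for every criterion that respects dominance, whenever an optimum exists.

The next result describes the cost. Let $\mu_k[s,s']$ be the average of $Q_k^*$ over $[s,s']$.

**Corollary 7.2.** Consider calibrated scores with exact pSP on $[\alpha,\beta)$.

(a) Let $\alpha<t<\beta$. Some such score loses nothing at capacity $t$, meaning $L_k(t)=\Lambda_k(t)$ for all $k$, if and only if
$$\max_k\mu_k[\alpha,t]\le\min_k\mu_k[0,t]\qquad\text{and}\qquad\max_k\mu_k[t,1]\le\min_k\mu_k[t,\beta].$$

(b) If $Q_1^*-Q_2^*\ge\Delta\ge0$ on the interval, every such score satisfies
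$$\sum_{k=1}^2\int_0^1(\Lambda_k-L_k)\ge\frac{\Delta(\beta-\alpha)^2}{4}.$$

Thus selection at one cutoff can be unharmed. For binary outcomes, however, (1) shows that the loss in within-group AUC is at least linear in $\Delta$.

**Remark 7.3 (ties).** The optimal scores can have atoms. If $S$ is calibrated with exact pSP and $0<t<1$, then $(1-t)S+t(1-R)$ has absolutely continuous group laws, exact pSP, and calibration error at most $t$.

Finally, the sensitive attribute can be indispensable.

**Proposition 7.4.** Let $G=2$. Suppose that $\eta$ is a function of $\xi$ alone and that $\Pr(\gamma=1\mid\xi)=\pi(\eta)$ for a strictly increasing $\pi:[0,1]\to[0,1]$. Then every calibrated score that depends only on $\xi$ and the seed equals $\eta$ almost surely. If $\eta$ has no atoms, no such score has exact pSP on any interval.

## 8 Conclusion

Restricting parity to a range of percentiles can remove its conflict with calibration. For group-aware randomized scores, we determined exactly when it does. The answer depends on the parity rule only through its convex hull, and it is explicit for statistical parity on finite unions of intervals. For exact parity on one interval, we also found an explicit family dominating all solutions. Finite-sample guarantees, restricted model classes and a general criterion for attribute-blind scores remain open.

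# Supplementary Materials

## A Equivalent Formulations

We use the standard fact that, for two laws on $[0,1]$,
$$\int_0^1|Q-Q'|=\int_0^1|\bar F-\bar F'|=\min\mathbb E|Y-Y'|,$$
where the minimum is over couplings.

**Proof of Lemma 3.1.** (a) For every score, $\mathbb E_k[\zeta\mid S]=\mathbb E_k[\eta\mid S]$. Calibration thus implies $S\preceq\eta$ in each group, which gives the conditions.

Conversely, the conditions force the slopes of $L_k$ into $[0,1]$. So $L_k$ is the gain curve of a law on $[0,1]$ that precedes the law of $\eta$ in group $k$. Take a coupling with $\mathbb E[\tilde\eta\mid\tilde S]=\tilde S$. In group $k$, draw $S$ from the conditional law of $\tilde S$ given $\tilde\eta=\eta$. This score is calibrated.

(b) If $\mathrm{CE}(S)\le\epsilon$, then $S'=\mathbb E[\zeta\mid S,\gamma]$ is a calibrated score with $\mathbb E_k|S-S'|\le\epsilon$.

Conversely, given $S'$ with rank $R'$, put $S=Q_\gamma(R')$. Since $\mathbb E_k[\zeta\mid S',R']=S'$,
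$$\mathbb E_k\big|\mathbb E_k[\zeta\mid S]-S\big|\le\mathbb E_k|S'-S|=\int_0^1|Q_k-Q_k'|\le\epsilon.\qquad\square$$

For any score, put $X_k=\bar F_k(\Theta)$. For $\theta\ge0$, we have $\bar F_k(\theta)>p$ exactly when $Q_k(p)>\theta$. Therefore
$$\Pr(X_k>p)=Q_k(p),\qquad \mathbb E\min\{X_k,p\}=L_k(p).\tag{5}$$
In particular, $\mathbb E\min\{X_k^*,p\}=\Lambda_k(p)$. For any $[0,1]$-valued $X_k$, it follows that
$$X_k^*\preceq X_k\iff p\mapsto\mathbb E\min\{X_k,p\}\text{ satisfies the conditions of Lemma 3.1(a)}.\tag{6}$$

**Lemma A.1.** Let $X$ be a random vector in a parity rule $K$. Any score with quantile functions $Q_k(p)=\Pr(X_k>p)$ is $K$-fair.

*Proof.* First, $K$ contains the coordinatewise infimum and supremum of each nonempty subset. Indeed, one can approach the infimum by minima of $G$ points, one chosen for each coordinate, and $K$ is closed. The supremum is handled in the same way.

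For $\theta<0$ and $\theta\ge1$, the vector of selection rates is $\mathbf 1$ or $\mathbf 0$. Fix $\theta\in[0,1)$. Then $\bar F_k(\theta)$ is the length of the interval $\{p\in[0,1]:\Pr(X_k>p)>\theta\}$. We claim that
$$\bar F_k(\theta)=\sup_E\ \inf_{x\in E}x_k,$$
where $E$ ranges over the Borel subsets of $K$ with $\Pr(X\in E)>\theta$.

If $p<\inf_Ex_k$, then $\Pr(X_k>p)>\theta$, which proves "$\ge$". If $0\le p<\bar F_k(\theta)$, then $E=\{x\in K:x_k>p\}$ qualifies, which proves "$\le$". If $\bar F_k(\theta)=0$, take $E=K$.

The family of sets $E$ does not depend on $k$. So the vector of selection rates is a supremum of infima of subsets of $K$, and it lies in $K$. $\square$

**Proof of Lemma 5.1.** Given a calibrated $K$-fair score, take $X_k=\bar F_k(\Theta)$ and use (5) and (6). Given $X$, (6) and Lemma 3.1(a) provide a calibrated score with the stated gain curves. It is $K$-fair by Lemma A.1. $\square$

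## B Proof of Theorem 5.2

We use the minimax theorem in the following form (Fan, 1953). Let $\mathcal P$ be a compact convex set and $\mathcal Y$ a convex set. If $H$ is affine in each argument and continuous on $\mathcal P$, then $\max_{\mathcal P}\inf_{\mathcal Y}H=\inf_{\mathcal Y}\max_{\mathcal P}H$. Below, $\mathcal P$ is the set of probability measures on a compact set, with the weak topology.

**Lower bound.** Let $S$ be $\operatorname{conv}(K)$-fair with $\mathrm{CE}(S)=\epsilon$. Let $S'$ be the calibrated score given by Lemma 3.1(b). Put $X_k=\bar F_k(\Theta)$ and $X_k'=\bar F_k'(\Theta)$.

Then $X\in\operatorname{conv}(K)$, $X_k^*\preceq X_k'$ and $\mathbb E|X_k-X_k'|\le\epsilon$. For $\phi\in\mathcal C$,
$$\sum_k\mathbb E\phi_k(X_k^*)\le\sum_k\mathbb E\phi_k(X_k')\le\max_{x\in\operatorname{conv}(K)}\sum_k\phi_k(x_k)+\epsilon\sum_k\mathrm{Lip}(\phi_k).$$
A convex function has the same maximum on $K$ and on $\operatorname{conv}(K)$. Hence
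$$D_K(\phi)\le\epsilon\sum_k\mathrm{Lip}(\phi_k).\tag{7}$$

**Attainment.** Now let $\epsilon$ denote the supremum in (a). It is nonnegative, by taking $\phi=0$. It is finite, because a constant score is $K$-fair. By homogeneity, (7) holds for every $\phi\in\mathcal C$.

For a law $P$ of $(X,X')$ on $K\times[0,1]^G$, for $\phi\in\mathcal C$ and for $\lambda\in\mathbb R_+^G$, set
$$H(P;\phi,\lambda)=\sum_k\Big(\mathbb E_P\phi_k(X_k')-\mathbb E\phi_k(X_k^*)+\lambda_k\big(\epsilon-\mathbb E_P|X_k-X_k'|\big)\Big).$$
Define $\tilde\phi_k(x)=\max_{y\in[0,1]}\{\phi_k(y)-\lambda_k|x-y|\}$. This function is $\lambda_k$-Lipschitz and at least $\phi_k$.

The expression being maximized is convex in $y$ on $[0,x]$ and on $[x,1]$. Thus
$$\tilde\phi_k(x)=\max\{\phi_k(x),\ \phi_k(0)-\lambda_kx,\ \phi_k(1)-\lambda_k(1-x)\},$$
so $\tilde\phi_k$ is convex. Maximizing over point masses and applying (7) to $\tilde\phi$ gives
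$$\max_PH=\max_{x\in K}\sum_k\tilde\phi_k(x_k)-\sum_k\mathbb E\phi_k(X_k^*)+\epsilon\sum_k\lambda_k\ \ge\ -D_K(\tilde\phi)+\epsilon\sum_k\lambda_k\ \ge\ 0 .$$

By the minimax theorem, one law $P$ satisfies $H\ge0$ for all $(\phi,\lambda)$. Varying one component at a time shows that $X_k^*\preceq X_k'$ and $\mathbb E_P|X_k-X_k'|\le\epsilon$.

Put $Q_k(p)=P(X_k>p)$ and $Q_k'(p)=P(X_k'>p)$. By (6), the $Q_k'$ are the quantile functions of a calibrated score. Also $\int|Q_k-Q_k'|\le\mathbb E_P|X_k-X_k'|\le\epsilon$. Lemma 3.1(b) gives a score with quantile functions $Q_k$ and $\mathrm{CE}\le\epsilon$. It is $K$-fair by Lemma A.1. Together with the lower bound, this proves (a) and (b).

**Accuracy.** By Lemma 5.1, the achievable values of $A$ are $\mathbb E_P\sum_kg_k(X_k)$, where $P$ is a law on $K$ with $X_k^*\preceq X_k$ for all $k$. The infimum over $\phi\in\mathcal C$ of
$$\mathbb E_P\sum_k(g_k+\phi_k)(X_k)-\sum_k\mathbb E\phi_k(X_k^*)$$
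equals that value for such $P$, and equals $-\infty$ for all other $P$. The minimax theorem gives (c). $\square$

## C Proofs for the Explicit Criteria

### C.1 Proof of Theorem 6.1

Let $K$ be the rule $\mathrm{SP}^{\mathcal I}\le\kappa$. Note that $0<b-\alpha=\beta-a\le1-a$.

**Lower bound.** Every $x\in K$ satisfies
$$\frac{(x_k-a)_+}{1-a}\le\frac{\min\{x_{k'},b\}}{b}\qquad\text{for all }k,k'.\tag{8}$$
This is clear if $x_{k'}\ge b$. Otherwise $\Psi(x_k)\le\Psi(x_{k'})+\kappa<1$, which gives $x_k-a\le(x_{k'}-\alpha)_+$. The left side of (8) is then at most $(x_{k'}-\alpha)_+/(b-\alpha)\le x_{k'}/b$.

Choose $k$ attaining $B(a)$ and $k'$ attaining $T(b)$. Use the test function $(x-a)_+/(1-a)$ in coordinate $k$ and $-\min\{x,b\}/b$ in coordinate $k'$, adding them if $k=k'$. By (5), (7) and (8), every fair score with calibration error $\epsilon$ satisfies
$$\frac{B(a)-\epsilon}{1-a}\le\frac{T(b)+\epsilon}{b}.\tag{9}$$
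The least $\epsilon\ge0$ satisfying (9) is the claimed value.

**Construction.** Suppose (9) holds. Its left side is at most $1$ and its right side is at least $0$, so some $c\in[0,1]$ lies between them. Rank each group by $\eta$.

*Groups with $m_k\le c$.* Let $t$ be the smallest $p\ge b$ with $\Lambda_k(p)\le cp$. Give the top $t$ fraction the score $c$, and give everyone else the score $\eta$. The latter individuals have $\eta\le\Lambda_k(t)/t\le c$.

The calibration error in this group is at most $ct-\Lambda_k(t)$. This is zero if $t>b$, and at most $\epsilon$ if $t=b$. Moreover, $S\le c$ and $\Pr_k(S=c)\ge b$.

*Groups with $m_k>c$.* Let $t$ be the largest $p\le a$ with $m_k-\Lambda_k(p)\ge c(1-p)$. Give the bottom $1-t$ fraction the score $c$, and give everyone else the score $\eta$, which is at least $c$.

The error is at most $m_k-\Lambda_k(t)-c(1-t)$. This is zero if $t<a$, and at most $\epsilon$ if $t=a$. Moreover, $S\ge c$ and $\Pr_k(S>c)\le a$.

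All selection rates are therefore at least $b$ for $\theta<c$, and at most $a$ for $\theta\ge c$. Since $\Psi(b)=1-\kappa$ and $\Psi(a)=\kappa$, the score is fair. $\square$

### C.2 Proof of Corollary 6.2

(a) Exact pSP makes the law of $S$ given $R\in\mathcal I$ common to all groups. Calibration gives $\Pr_k(\zeta=1\mid S,R)=S$. So the joint law of $(S,\zeta)$ given $R\in\mathcal I$ is common as well.

(b) Let $\bar m_k=\mathbb E_k[S\mid R\in\mathcal I]$, which is the average of $Q_k$ over $\mathcal I$. Since $Q_k$ is nonincreasing, Lemma 3.1(a) gives
$$\frac{m_k-\Lambda_k(\alpha)}{1-\alpha}\le\bar m_k\le\frac{\Lambda_k(\beta)}{\beta}.$$
If (2) fails, the $\bar m_k$ cannot all be equal.

We finish with the argument of Kleinberg et al. (2017). Let $s_1$ and $s_0$ be the common means for the two labels. By calibration, $\bar m_k=\bar m_ks_1+(1-\bar m_k)s_0$. This holds for two different values of $\bar m_k$, so $s_1=1$ and $s_0=0$. $\square$

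### C.3 Two lemmas on concave curves

**Lemma C.1.** Let $f$ be continuous on $[0,1]$. Suppose that near each interior point $p$, some concave function lies above $f$ and equals $f$ at $p$. Then $f$ is concave.

*Proof.* Otherwise, for some chord $h$, the function $f-h$ has a negative minimum between the endpoints of that chord. Let $p$ be the leftmost minimizer, and let $g$ be the concave function at $p$. Then $g-h$ is concave with a local minimum at $p$, so it is constant near $p$. Since $f\le g$, there are minimizers to the left of $p$, a contradiction. $\square$

**Lemma C.2.** Let $\underline Q\le\overline Q$ be bounded nonincreasing functions. Suppose that $\int_0^p\underline Q\le T(p)$ and $\int_p^1\overline Q\ge B(p)$ for all $p$. Then some calibrated score satisfies $\underline Q\le Q_k\le\overline Q$ almost everywhere, for every $k$.

*Proof.* Put $d(s,p)=\int_s^p\overline Q$ for $s\le p$, and $d(s,p)=-\int_p^s\underline Q$ for $s>p$. Define
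$$L_k(p)=\min_{s\in[0,1]}\{\Lambda_k(s)+d(s,p)\}.$$
Taking $s=p$ shows that $L_k\le\Lambda_k$. The two hypotheses give $L_k(0)=0$ and $L_k(1)=m_k$.

On any interval, the increment of $d(s,\cdot)$ lies between the integrals of $\underline Q$ and $\overline Q$. Taking a minimum over $s$ preserves these bounds. So $L_k$ is Lipschitz, with $\underline Q\le L_k'\le\overline Q$ almost everywhere.

If $L_k(p)=\Lambda_k(p)$, then $\Lambda_k$ touches $L_k$ from above at $p$. Otherwise a minimizer $s$ differs from $p$. Then $\Lambda_k(s)+d(s,\cdot)$ is concave near $p$ and touches $L_k$ from above there. Lemma C.1 shows that $L_k$ is concave, and Lemma 3.1(a) applies. $\square$

### C.4 Proof of Theorem 6.4

Both directions use nonnegative numbers $s_j,t_j$, for $0\le j\le r$, satisfying $s_0=t_r=0$ and
$$t_{j-1}-\rho_js_{j-1}=t_j-\rho_js_j+w_j\qquad(1\le j\le r).\tag{10}$$

**Necessity.** Take $X$ from Lemma 5.1. Put $U=\min_kX_k$ and $V=\bar\Gamma(U)$, so that $U\le X_k\le V$ for every $k$. Define
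$$s_j=T(p_j)-\mathbb E\min\{U,p_j\},\qquad t_j=\mathbb E(V-q_j)_+-B(q_j).$$
These are nonnegative, because $\mathbb E\min\{X_k,p\}\le\Lambda_k(p)$ and $\mathbb E(X_k-q)_+\ge m_k-\Lambda_k(q)$. Also $s_0=t_r=0$.

Taking expectations in the identity
$$(V-q_{j-1})_+-(V-q_j)_+=\rho_j\big(\min\{U,p_j\}-\min\{U,p_{j-1}\}\big)$$
gives (10).

Let $z_j$ denote the left side of (10). Then $z_r\le w_r$. For $j<r$, the inequalities $s_j,t_j\ge0$ and $\rho_j>\rho_{j+1}$ imply
$$t_j-\rho_js_j\le\min\Big\{z_{j+1},\ \frac{\rho_j}{\rho_{j+1}}z_{j+1}\Big\}.$$
Backward induction gives $z_j\le Z_j$. Hence $Z_1\ge z_1=t_0\ge0$.

**Sufficiency.** Suppose $Z_1\ge0$. Set $s_0=s_r=t_r=0$ and $t_0=Z_1$. For $0<j<r$, set
$$t_j=(Z_{j+1})_+,\qquad s_j=(-Z_{j+1})_+/\rho_{j+1}.$$
Then (3) implies (10).

Let $\tilde T$ linearly interpolate the values $T(p_j)-s_j$ at the points $p_j$. Let $\tilde B$ linearly interpolate the values $B(q_j)+t_j$ at the points $q_j$. By concavity of $T$ and convexity of $B$, we have $\tilde T\le T$ and $\tilde B\ge B$ on their domains.

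Write $\theta_j$ for the slope of the $j$th piece of $\tilde T$. Equation (10) says that the $j$th piece of $\tilde B$ has slope $-\theta_j$.

For $0<j<r$, either $s_j=0$ or $t_j=0$. So at that vertex, either $\tilde T$ touches the concave function $T$ from below, or $\tilde B$ touches the convex function $B$ from above. In both cases $\theta_j\ge\theta_{j+1}$. Further, $\theta_1\le1$ because $T(p)\le p$, and $\theta_r\ge0$ because $\tilde B\ge0=\tilde B(1)$.

Define two step functions:

- $\underline Q=\theta_j$ on $[p_{j-1},p_j)$, and $\underline Q=0$ on $[p_r,1]$;
- $\overline Q=1$ on $[0,q_0)$, $\overline Q=\theta_j$ on $[q_{j-1},q_j)$, and $\overline Q(1)=0$.

Since $p_j\le q_j$, we have $\underline Q\le\overline Q$. The hypotheses of Lemma C.2 hold on the domains of $\tilde T$ and $\tilde B$. They extend to $[0,1]$ because $T$ is nondecreasing and $B$ is $1$-Lipschitz. We obtain a calibrated score whose quantile functions lie between $\underline Q$ and $\overline Q$.

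For $\theta\in[0,1)$, let $j$ be the number of indices $i$ with $\theta_i>\theta$. Then $p_j\le\bar F_k(\theta)\le q_j$ for every $k$. The function $\Gamma$ is upper semicontinuous, so the vertices of $\bar\Gamma$ lie on its graph and $q_j=\Gamma(p_j)$. Hence $[p_j,q_j]^G\subset K_\Gamma$, and the score is fair. $\square$

### C.5 Proof of Corollary 6.5

The set $K_{\bar\Gamma}$ is convex and contains $K_\Gamma$. Conversely, let $x\in K_{\bar\Gamma}$ and $p=\min_kx_k$, so that $x\in[p,\bar\Gamma(p)]^G$.

By upper semicontinuity, $(p,\bar\Gamma(p))$ is a convex combination of two points $(p',\Gamma(p'))$ and $(p'',\Gamma(p''))$. The cube containing $x$ is the same combination of $[p',\Gamma(p')]^G$ and $[p'',\Gamma(p'')]^G$. Both cubes lie in $K_\Gamma$, so $x\in\operatorname{conv}(K_\Gamma)$.

Now apply Theorem 5.2(b). The two rules in the first pair have concave majorant $\min\{1,5p/4\}$. Those in the second pair have concave majorant $\min\{1,p+\kappa\}$. $\square$

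## D Proofs for the Optimal Scores

Given $R\in\mathcal I$, the score in group $k$ is $Q_k$ evaluated at a uniform point of $\mathcal I$. Nonincreasing functions with the same law agree almost everywhere. So exact pSP on $[\alpha,\beta)$ holds if and only if all differences $L_k-L_{k'}$ are constant on $[\alpha,\beta]$.

**Proof of Theorem 7.1.** (a) At $\alpha$ and $\beta$, we have $c_k+\ell\le c_k+M\le\Lambda_k$. Both formulas in (4) therefore equal $c_k+\ell$ at these points, and $\widehat L_k$ is continuous.

Near any other point, $\widehat L_k$ is a minimum of concave functions. At $\alpha$ and $\beta$, it is touched from above by the concave function $c_k+\ell$. By Lemma C.1, it is concave.

Clearly $\widehat L_k\le\Lambda_k$. Admissibility gives $\widehat L_k(0)=0$ and $\widehat L_k(1)=m_k$. The curves differ by constants on $[\alpha,\beta]$, so Lemma 3.1(a) gives the required score.

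(b) Write the gain curves of the given score as $L_k=c_k+N$ on $[\alpha,\beta]$. Since $L_k\le\Lambda_k$, we have $N\le M$ there.

Let $v$ be the right derivative of $N$ at $\alpha$, and $u$ its left derivative at $\beta$. Both lie in $[0,1]$, and they are supergradients of every $L_k$ at those points. Hence $L_k\le c_k+\ell$ on all of $[0,1]$.

Evaluating at $0$ and $1$ shows that $(c,u,v)$ is admissible. The bounds just obtained also give $L_k\le\widehat L_k$.

(c) If $\alpha=0$, admissibility gives $0\le c_k+M(0)=c_k-\max_jc_j$. So the $c_k$ are equal, and we may take $c=0$ and $M=T$. Raising $v$ to $1$ can only raise $\ell$ on $[0,1]$. The remaining admissibility conditions are the two stated inequalities. $\square$

**Proof of Corollary 7.2.** (a) Split each $\Lambda_k$ at $t$, and translate and rescale the two parts to $[0,1]$. Each part is the Bayes gain curve of a population.

A feasible $L_k$ with $L_k(t)=\Lambda_k(t)$ splits into feasible curves for these two populations. Conversely, any two such curves concatenate to a concave curve, because the concatenation touches $\Lambda_k$ from below at $t$.

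The two fairness intervals are $[\alpha/t,1)$ and $[0,(\beta-t)/(1-t))$. Applying (2) to each, with $\kappa=0$, gives the two conditions.

(b) On $[\alpha,\beta]$, the function $f=(\Lambda_1-L_1)-(\Lambda_2-L_2)$ has derivative $Q_1^*-Q_2^*\ge\Delta$. Thus $\int_\alpha^\beta|f|\ge\Delta(\beta-\alpha)^2/4$. Since both terms of $f$ are nonnegative, their sum is at least $|f|$. $\square$

**Proof of Proposition 7.4.** Calibration in group $1$ gives $\mathbb E[(\eta-S)\pi(\eta)]=0$, because $S$ does not use $\gamma$. Calibration in both groups gives $\mathbb E[(\eta-S)\pi(S)]=0$. Subtracting,
$$\mathbb E\big[(\eta-S)(\pi(\eta)-\pi(S))\big]=0 .$$
The integrand is positive wherever $S\ne\eta$. Hence $S=\eta$ almost surely.

Strict monotonicity of $\pi$ also gives $\bar F_1^*(\theta)>\bar F_2^*(\theta)$ whenever $0<\Pr(\eta>\theta)<1$. If $\eta$ has no atoms, choose $\theta$ with $\bar F_2^*(\theta)\in(\alpha,\beta)$. Then $\Psi(\bar F_1^*(\theta))>\Psi(\bar F_2^*(\theta))$, so exact pSP fails. $\square$
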